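# Half-space variation of convex functions and their exact rate of approximation by Heaviside plane waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order of approximation by linear combinations of Heaviside plane waves is determined for Lipschitz convex functions: for $d\geqslant 2$, the worst-case $\mathcal L_2$-error on the unit ball of $\mathbb R^d$, with $n$ plane waves and unrestricted coefficients, lies between two constant multiples of $n^{-(3d+1)/(2d^2)}$. The order is the same for rectified linear units and all their powers. Every Lipschitz convex function on the disc has finite variation with respect to half-planes. For $d\geqslant3$ the corresponding statement is false, and the variation needed to guarantee $\mathcal L_2$-error $\varepsilon$ has exact order $\varepsilon^{-(d^2-2d-1)/(3d+1)}$.

*Keywords:* Variation with respect to half-spaces; Perceptron networks; Convex functions; Macbeath regions; Radon transform; Rates of approximation

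## 1. Introduction

A *Heaviside plane wave* is the characteristic function of a closed half-space in $\mathbb R^d$. We write $\mathcal H_d$ for the set of these functions and $\operatorname{span}_n\mathcal H_d$ for the linear combinations of at most $n$ of them. Let $B$ be the closed unit ball, and let $\mathcal K_d$ consist of the convex functions on $B$ that vanish at $0$ and have Lipschitz constant at most $1$.

By the Maurey–Jones–Barron theorem [2], finite variation with respect to half-spaces implies approximation at the rate $n^{-1/2}$. Kainen, Kůrková and Vogt [11] bounded this variation, for odd $d$, by the $\mathcal L_1$-norms of the partials of order $d$. The second-order partials of a convex function are measures. In the plane, therefore, convexity supplies the order of differentiability that their bound asks for, but in a dimension that it does not cover. In higher dimensions it supplies less. How far can convexity replace the Sobolev hypothesis?

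Earlier results leave a gap. DeVore, Oskolkov and Petrushev [5], Petrushev [17], and Mao, Siegel and Xu [16] obtained the rate $n^{-s/d}$ on Sobolev spaces $H^s$. Members of $\mathcal K_d$ lie in $H^s$ for $s<3/2$, which gives every exponent below $3/(2d)$. However, $|x_1|$ is not in $H^{3/2}$, and for $d\geqslant2$ it fails the smoothness criteria for finite variation in [9,13,16]. In the other direction, the metric entropy of $\mathcal K_d$ (Bronshtein [4]) corresponds to the exponent $2/d$, which maxima of $n$ affine functions attain (cf. Dudley [6]).

We prove that the true exponent lies strictly between these two. For every $d\geqslant2$,

$$\sup_{f\in\mathcal K_d}\|f-\operatorname{span}_n\mathcal H_d\|_{\mathcal L_2(B)}\asymp n^{-(3d+1)/(2d^2)}.$$

Thus the order is $n^{-7/8}$ in the plane and $n^{-5/9}$ in three dimensions. We also show that convexity forces finite half-space variation when $d=2$, and does not when $d\geqslant3$.

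Section 2 collects properties of variation. Section 3 splits a convex function into bumps and counts them by height and thickness. Upper bounds on variation follow in Section 4, and on rates in Section 5. Section 6 proves the matching lower bounds.

## 2. Variation and weight functions

Throughout, $d\geqslant2$ and $B_r=rB$. Constants implied by $\lesssim$ and $\asymp$ depend only on $d$ and on the order of any derivatives involved. We write $|E|$ for Lebesgue measure, $T(p)$ for the total variation of a function $p$ on $\mathbb R$, and $\vartheta$ for the characteristic function of $[0,\infty)$.

Let $X$ be either $\mathcal L_2(B)$ or the space $\mathcal M(B)$ of bounded measurable functions with the sup norm. The *half-space variation* of $f\in X$ is

$$\|f\|_{\mathcal H_d,X}=\inf\{c>0: f/c\in\operatorname{cl}_X\operatorname{conv}(\mathcal H_d\cup-\mathcal H_d)\}.$$

It is lower semicontinuous on $X$, and hence subadditive along convergent series. Also $\|f\|_{\mathcal H_d,\mathcal L_2(B)}\leqslant\|f\|_{\mathcal H_d,\mathcal M(B)}$.

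**Theorem 2.1** (Makovoz [15]). *For $f\in\mathcal L_2(B)$ and $n\geqslant1$,*

$$\|f-\operatorname{span}_n\mathcal H_d\|_{\mathcal L_2(B)}\lesssim n^{-(d+1)/(2d)}\|f\|_{\mathcal H_d,\mathcal L_2(B)}.$$

For a real Schwartz function $g$, put $\hat g(\xi)=\int g(x)\exp(-i\xi\cdot x)\,dx$. Fourier inversion in polar coordinates gives

$$g(x)=\int_{S^{d-1}}G_e(e\cdot x)\,de,\qquad G_e(s)=\frac1{2(2\pi)^d}\int_{\mathbb R}|t|^{d-1}\hat g(te)\exp(its)\,dt. \tag{1}$$

Define the seminorm $V(g)=\int_{S^{d-1}}T(G_e)\,de$. It is the $\mathcal L_1$-norm of the weight in the Heaviside integral formula for $g$; cf. [11,12]. Part (iii) below is essentially the embedding theorem of [16].

**Lemma 2.2.** *Let $g$ be a real Schwartz function. Then*

(i) $\|g\|_{\mathcal H_d,\mathcal M(B)}\leqslant V(g)$;

(ii) *$V(g)$ is unchanged by an invertible affine change of variables;*

(iii) *$V(g)\lesssim\|g\|_{H^{(d+1)/2}}$ if $g$ is supported in $B_2$.*

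**Proof.** Put $\Phi_\xi(t)=t|t|^{d-1}\hat g(t\xi)$, and let $\Theta(\xi)$ be the $\mathcal L_1$-norm of its Fourier transform in $t$. Then $T(G_e)$ is a constant multiple of $\Theta(e)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\Theta(e)\lesssim\|\Phi_e\|_2+\|\Phi_e'\|_2.$$

Integration over the sphere bounds $V(g)$ by a multiple of the sum of the $H^{(d+1)/2}$-norms of $g,x_1g,\dots,x_dg$. This gives (iii).

Since $G_e$ vanishes at infinity, (1) yields $g(x)=\iint G_e'(-b)\vartheta(e\cdot x+b)\,db\,de$. By [11, Theorem 3.1], such an integral with a continuous weight has sup-norm variation at most the $\mathcal L_1$-norm of the weight. This is (i).

Finally, $\Theta$ is homogeneous of degree $-d$, so $\int_{S^{d-1}}\Theta=d\,|\{\Theta\geqslant1\}|$. Replacing $g(x)$ by $g(Ax+y)$ replaces $\Theta(\xi)$ by $|\det A|^{-1}\Theta(A^{-T}\xi)$. This leaves the volume unchanged, proving (ii). □

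## 3. A decomposition of convex functions

Fix $f\in\mathcal K_d$. The formula $\min_{y\in B}(f(y)+|x-y|)$ extends it to a convex $1$-Lipschitz function on $\mathbb R^d$. Put $h(x)=f(x)+|x|^2$, and for $0<\varepsilon\leqslant2$ define

$$\delta(x,z)=h(x+z)+h(x-z)-2h(x),\qquad M_\varepsilon(x)=\{z:\delta(x,z)\leqslant\varepsilon\}.$$

The function $\delta(x,\cdot)$ is even and convex, and $2|z|^2\leqslant\delta(x,z)\leqslant2|z|+2|z|^2$. Hence $M_\varepsilon(x)$ is a symmetric convex body between $B_{\varepsilon/4}$ and $B$. Its inradius is denoted by $\rho_\varepsilon(x)$. For $\varepsilon\leqslant1$ we have $M_\varepsilon(x)\subset M_{2\varepsilon}(x)\subset2M_\varepsilon(x)$.

If an affine function $\ell$ supports $f$ at $x$, then

$$0\leqslant f-\ell\leqslant\varepsilon\quad\text{on }x+M_\varepsilon(x), \tag{2}$$

and the same holds with $h$ in place of $f$.

The sets $x+M_\varepsilon(x)$ are projections of Macbeath regions [14] of the epigraph of $h$. The first lemma is their usual overlap property; cf. [8].

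**Lemma 3.1.** *If $y\in x+\frac15M_\varepsilon(x)$, then $\frac25M_\varepsilon(x)\subset M_\varepsilon(y)\subset4M_\varepsilon(x)$.*

**Proof.** Suppose $y\in x+tM_\varepsilon(x)$ with $0<t<1$. By (2) for $h$, we have $\delta(y,z)\leqslant2\varepsilon$ for $z\in(1-t)M_\varepsilon(x)$. So $\frac{1-t}2M_\varepsilon(x)\subset M_\varepsilon(y)$. Taking $t=1/5$ gives the first inclusion and shows that $x\in y+\frac12M_\varepsilon(y)$. Now exchange $x$ and $y$ and take $t=1/2$. □

The next lemma says that thin regions are scarce. Polar bodies were used by Arya et al. [1] to count Macbeath regions of a given volume. Here the count is by inradius.

**Lemma 3.2.** *Let $0<\varepsilon,\rho\leqslant1$ and $E=\{x\in B_2:\rho_\varepsilon(x)\leqslant4\rho\}$. Then*

$$|E|\lesssim\frac{\rho^2}{\varepsilon},\qquad\int_E\frac{dx}{|M_\varepsilon(x)|}\lesssim\rho\,\varepsilon^{-(d+1)/2}.$$

**Proof.** For each $x\in E$ there is $z_x$ with $|z_x|\leqslant4\rho$ and $\delta(x,z_x)=\varepsilon$. Put $s=4\sqrt d\,\rho$. Then $z_x$ is in the convex hull of the points $\pm se_i$ on the coordinate axes, so $\varepsilon\leqslant\sum_i\delta(x,se_i)$. A convex function $p$ of one variable satisfies

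$$\int_{-2}^2\big(p(t+s)+p(t-s)-2p(t)\big)\,dt\leqslant s^2\big(p'_+(2+s)-p'_-(-2-s)\big).$$

Applying this on lines parallel to the axes gives $\varepsilon|E|\lesssim\rho^2$.

For the second estimate, define for $\xi\in\mathbb R^d$

$$h_\xi(x)=h(x)-\xi\cdot x-\min_y\big(h(y)-\xi\cdot y\big).$$

This is nonnegative and convex in each of $x$ and $\xi$. We estimate the measure of $\{(x,\xi):x\in E,\ h_\xi(x)\leqslant\varepsilon\}$ using the compact convex sets

$$\Sigma(\xi)=\{x:h_\xi(x)\leqslant\varepsilon\},\qquad P(x)=\{\xi:h_\xi(x)\leqslant\varepsilon\}.$$

If $x_\xi$ minimizes $h_\xi$, then $h_\xi(x)\geqslant|x-x_\xi|^2$ and $|\xi|\leqslant1+2|x_\xi|$. Thus $\Sigma(\xi)$ lies in a ball of radius $\sqrt\varepsilon$, and it meets $B_2$ only if $|\xi|\leqslant7$. For $x\in E\cap\Sigma(\xi)$,

$$h_\xi(x+3z_x)+h_\xi(x-3z_x)\geqslant\delta(x,3z_x)\geqslant3\varepsilon.$$

So one of $x\pm3z_x$ lies outside $\Sigma(\xi)$, and $x$ is within $12\rho$ of its boundary. By convexity, $\Sigma(\xi)$ has surface area $\lesssim\varepsilon^{(d-1)/2}$. Consequently

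$$\int_E|P(x)|\,dx=\int_{B_7}|E\cap\Sigma(\xi)|\,d\xi\lesssim\rho\,\varepsilon^{(d-1)/2}.$$

It remains to show that $|P(x)|\gtrsim\varepsilon^d/|M_\varepsilon(x)|$. Subtracting an affine function from $h$ only translates $P(x)$, so assume $h\geqslant h(x)=0$. Then $h_0(x)=0$ and $0\in P(x)$.

Let $z$ be a boundary point of $M_\varepsilon(x)$, with its sign chosen so that $h(x+z)\geqslant\varepsilon/2$. A subgradient $\xi$ of $h$ at $x+z$ satisfies

$$0\leqslant h_\xi(x)=\xi\cdot z-h(x+z)\leqslant\xi\cdot z.$$

Hence $t=\varepsilon/(2\xi\cdot z)$ lies in $(0,1]$. Convexity in $\xi$ gives $t\xi\in P(x)$, and $t\xi\cdot z=\varepsilon/2$. Comparing support functions, we obtain

$$P(x)-P(x)\supset\tfrac\varepsilon2M_\varepsilon(x)^\circ,$$

where $M^\circ$ denotes the polar body. John's ellipsoid theorem gives $|P|\gtrsim|P-P|$ and $|M|\,|M^\circ|\gtrsim1$, which finishes the proof. □

In the sums below, $\varepsilon$ and $\rho$ run through $1,\frac12,\frac14,\dots$.

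**Theorem 3.3.** *For $f\in\mathcal K_d$ there are smooth functions $g_0$ and $g_{\varepsilon,\rho}$, supported in $B_2$, such that*

$$f=g_0+\sum_{\varepsilon,\rho}g_{\varepsilon,\rho}\quad\text{on }B,\qquad\sum_\rho|g_{\varepsilon,\rho}|\lesssim\varepsilon\quad\text{on }\mathbb R^d.$$

*For each $\varepsilon$ only finitely many terms are nonzero. For every multi-index $\alpha$ we have $|D^\alpha g_0|\lesssim1$ and*

$$\|D^\alpha g_{\varepsilon,\rho}\|_2\lesssim\varepsilon^{1/2}\rho^{1-|\alpha|}, \tag{3}$$

$$V(D^\alpha g_{\varepsilon,\rho})\lesssim\rho^{-|\alpha|}\min\big\{\rho\,\varepsilon^{-(d-1)/2},\ \varepsilon^{1/2}\rho^{-(d-1)/2}\big\}. \tag{4}$$

**Proof.** Let $M$ be a symmetric convex body. Call a smooth function $a$ a *bump on* $x+\frac15M$ if it is supported there and its directional derivatives satisfy $|D_{z_1}\cdots D_{z_i}a|\lesssim1$ for all $i\geqslant0$ and $z_1,\dots,z_i\in M$. By John's theorem, an affine change of variables turns $a$ into a function supported in $B$ with bounded derivatives. So Lemma 2.2 gives $V(a)\lesssim1$, whatever the shape of $M$.

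We first build a partition of unity by the standard method for slowly varying metrics [10, Section 1.4]. Fix $\varepsilon\leqslant2$. Choose a maximal family of points $x_j$ for which the sets $x_j+\frac1{100}M_j$ are disjoint, where $M_j=M_\varepsilon(x_j)$. If $x+\frac1{100}M_\varepsilon(x)$ meets the $j$th set, Lemma 3.1 gives $M_\varepsilon(x)\subset10M_j$. Hence the sets $x_j+\frac{11}{100}M_j$ cover $\mathbb R^d$.

Put $Q_j=x_j+\frac15M_j$. If $y\in Q_j$, then $x_j+\frac1{100}M_j$ lies in $y+M_\varepsilon(y)$ and fills at least the fraction $400^{-d}$ of it. So no point belongs to more than $400^d$ of the $Q_j$.

Mollifying at the scale of the John ellipsoid of $M_j$, choose a nonnegative bump $\chi_j$ on $Q_j$ that equals $1$ on $x_j+\frac{11}{100}M_j$. By Lemma 3.1 and bounded overlap, $\phi_j=\chi_j/\sum_i\chi_i$ is also a bump on $Q_j$. Let $\ell_j$ support $f$ at $x_j$, and put $f_\varepsilon=\sum_j\phi_j\ell_j$. By (2), $|f-f_\varepsilon|\leqslant\varepsilon$.

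Now let $\varepsilon\leqslant1$, and mark the objects belonging to $2\varepsilon$ with primes. Then

$$f_\varepsilon-f_{2\varepsilon}=\varepsilon\sum_ja_j,\qquad a_j=\varepsilon^{-1}\phi_j\sum_i\phi_i'\,(\ell_j-\ell_i').$$

At a point $y\in Q_j\cap Q_i'$, both $M_j$ and $M_i'$ lie between fixed multiples of $M_\varepsilon(y)$. Moreover, $y+\frac15M_\varepsilon(y)$ is contained in both $x_j+M_j$ and $x_i'+M_i'$. On this set $|\ell_j-\ell_i'|\leqslant2\varepsilon$ by (2), so $|D_z(\ell_j-\ell_i')|\lesssim\varepsilon$ for $z\in M_j$. It follows that $a_j$ is a bump on $Q_j$.

Let $g_0$ be $f_2$ times a fixed smooth cutoff that equals $1$ on $B$ and is supported in $B_2$. Since $M_2(x)\supset B_{1/2}$, its derivatives are bounded as claimed. Define

$$g_{\varepsilon,\rho}=\varepsilon\sum_{j\in J}a_j,\qquad J=\{j:Q_j\cap B\neq\emptyset,\ \rho/2<\rho_\varepsilon(x_j)\leqslant\rho\}.$$

The expansion of $f$ follows by telescoping, and the pointwise bound follows from bounded overlap. The set $J$ is empty if $\rho<\varepsilon/4$.

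For $j\in J$, the function $\rho^{|\alpha|}D^\alpha a_j$ is again a bump. By Lemma 3.1, $Q_j$ lies in the set $E$ of Lemma 3.2, and $\int_{Q_j}dx/|M_\varepsilon(x)|\geqslant20^{-d}$. The bound on $|E|$ now gives (3). The other bound of that lemma gives $\#J\lesssim\rho\,\varepsilon^{-(d+1)/2}$, and hence the first estimate in (4). The second follows from (3), Lemma 2.2(iii), and the inequality $\|g\|_{H^{(d+1)/2}}^2\lesssim\|g\|_2\|g\|_{H^{d+1}}$. □

## 4. Upper bounds on the variation of convex functions

Put

$$\beta=\frac{d^2-2d-1}{2d}.$$

The two expressions in the minimum in (4) agree when $\varepsilon=\rho^{(d+1)/d}$, where both equal $\rho^{-\beta}$. The minimum decreases geometrically on either side of this value of $\varepsilon$. Therefore

$$\sum_\varepsilon V(D^\alpha g_{\varepsilon,\rho})\lesssim\rho^{-\beta-|\alpha|}. \tag{5}$$

Note that $\beta=-1/4$ for $d=2$, whereas $\beta>0$ for $d\geqslant3$.

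**Theorem 4.1.** *There is an absolute constant $C$ such that $\|f\|_{\mathcal H_2,\mathcal M(B)}\leqslant C$ for every $f\in\mathcal K_2$.*

**Proof.** The series in Theorem 3.3 converges uniformly. By Lemma 2.2 and (5), the variation of its sum is $\lesssim1+\sum_\rho\rho^{1/4}$. □

**Theorem 4.2.** *Let $d\geqslant3$, $f\in\mathcal K_d$ and $0<t\leqslant1$. There is a function $v$ with*

$$\|v\|_{\mathcal H_d,\mathcal M(B)}\lesssim t^{-\beta},\qquad\|f-v\|_{\mathcal L_2(B)}\lesssim t^{(3d+1)/(2d)}.$$

**Proof.** Put $\varepsilon_0=t^{(d+1)/d}$. Obtain $v$ from the series of Theorem 3.3 by deleting the terms with both $\rho<t$ and $\varepsilon<\varepsilon_0$. By (3), the deleted terms have total norm $\lesssim t\varepsilon_0^{1/2}=t^{(3d+1)/(2d)}$.

By (5), $g_0$ and the terms with $\rho\geqslant t$ have total variation norm $\lesssim t^{-\beta}$. By the first estimate in (4), the terms with $\rho<t$ and $\varepsilon\geqslant\varepsilon_0$ contribute $\lesssim t\varepsilon_0^{-(d-1)/2}=t^{-\beta}$. □

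## 5. An upper bound on rates of approximation

In the plane, Theorems 2.1 and 4.1 give only the exponent $3/4$. To improve it, we treat low frequencies with few directions and many parallel lines in each direction. Equally spaced directions are also used in [5].

**Lemma 5.1.** *Let $d=2$ and $\lambda\geqslant1$. Let $g=F*\psi$, where $F$ is real and supported in $B_2$ with $|F|\lesssim1$, and $\psi$ is a real radial Schwartz function with $|\hat\psi|\lesssim1$ and $\hat\psi$ supported in $B_\lambda$. Then for integers $m\geqslant10\lambda$ and $n\geqslant1$,*

$$\|g-\operatorname{span}_n\mathcal H_2\|_{\mathcal L_2(B)}\lesssim\exp(-m/2)+\sqrt m\,V(g)/n.$$

**Proof.** We may assume $V(g)>0$. Write $e(\theta)=(\cos\theta,\sin\theta)$. For $x\in B$, the integrand in (1) is

$$G_{e(\theta)}(e(\theta)\cdot x)=\frac1{8\pi^2}\int_{-\lambda}^{\lambda}\int_{B_2}|t|\,\hat\psi(t,0)F(y)\exp\big(it\,e(\theta)\cdot(x-y)\big)\,dy\,dt.$$

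This is an entire periodic function of $\theta$, and it is $\lesssim\exp(5\lambda)$ for $|\operatorname{Im}\theta|\leqslant1$. Its $j$th Fourier coefficient is therefore $\lesssim\exp(5\lambda-|j|)$. Hence, for any $m$ equally spaced directions $e_1,\dots,e_m$ and $p_i=(2\pi/m)G_{e_i}$,

$$\Big|g(x)-\sum_{i=1}^mp_i(e_i\cdot x)\Big|\lesssim\exp(-m/2),\qquad x\in B.$$

By averaging over rotations, choose the directions so that $\sum_iT(p_i)\leqslant V(g)$.

Put $q=3V(g)/n$ and $\tilde p_i=q\lfloor p_i/q+U_i\rfloor$, where the $U_i$ are independent and uniform on $(0,1)$. By Banach's indicatrix theorem, the expected number of jumps of $\tilde p_i$ is at most $T(p_i)/q$. Also $\tilde p_i$ vanishes near $-\infty$. So, with probability at least $2/3$, the sum $\sum_i\tilde p_i(e_i\cdot x)$ agrees almost everywhere with a member of $\operatorname{span}_n\mathcal H_2$.

The errors $\tilde p_i-p_i$ are independent, have mean zero at each point, and are bounded by $q$. Thus $\sum_i(\tilde p_i-p_i)(e_i\cdot x)$ has squared $\mathcal L_2(B)$-norm at most $3\pi mq^2$ with probability at least $2/3$. Some outcome has both properties. □

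**Theorem 5.2.** *For $d\geqslant2$, $f\in\mathcal K_d$ and $n\geqslant1$,*

$$\|f-\operatorname{span}_n\mathcal H_d\|_{\mathcal L_2(B)}\lesssim n^{-(3d+1)/(2d^2)}.$$

**Proof.** For $d\geqslant3$, take $t=n^{-1/d}$ in Theorem 4.2 and apply Theorem 2.1 to $v$. The two errors have the same order because $(d+1)/2-\beta=(3d+1)/(2d)$.

Let $d=2$, and let $F$ be the sum on $\mathbb R^2$ of the series in Theorem 3.3. Fix a real radial Schwartz function $\varphi$ with $\hat\varphi(0)=1$ and $\hat\varphi$ supported in $B$. Put $\varphi_\lambda(x)=\lambda^2\varphi(\lambda x)$, $\psi_1=\varphi$, and $\psi_\lambda=\varphi_\lambda-\varphi_{\lambda/2}$ for $\lambda=2,4,\dots$. Then $F=\sum_\lambda F*\psi_\lambda$ uniformly.

Translation invariance of $V$ gives $V(g*\psi_\lambda)\lesssim V(g)$ and $V(g(\cdot-y)-g)\leqslant|y|\sum_iV(\partial_ig)$. For $\lambda\geqslant2$ the kernel $\psi_\lambda$ has mean zero, so also $V(g*\psi_\lambda)\lesssim\lambda^{-1}\sum_iV(\partial_ig)$. Hence, by (5),

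$$V(F*\psi_\lambda)\lesssim\lambda^{-1}+\sum_\rho\rho^{1/4}\min\{1,(\lambda\rho)^{-1}\}\lesssim\lambda^{-1/4}.$$

Put $L=\sqrt n$. The terms with $\lambda>L$ have total variation norm $\lesssim n^{-1/8}$. By Theorem 2.1, their sum is approximated by $n$ plane waves with error $\lesssim n^{-7/8}$.

To each term with $\lambda\leqslant L$, apply Lemma 5.1 with $m=\lceil10\lambda^{3/4}L^{1/4}\rceil$ directions and $\lceil n(\lambda/L)^{1/16}\rceil$ plane waves. This uses $O(n)$ plane waves in all, and the total error is

$$\lesssim\sum_{\lambda\leqslant L}\Big(\exp(-5L^{1/4})+(\lambda/L)^{1/16}L^{1/4}/n\Big)\lesssim n^{-7/8}.$$

Changing $n$ by a constant factor completes the proof. □

## 6. A lower bound for unrestricted coefficients

The argument of this section applies to all powers of the rectified linear unit. Fix an integer $k\geqslant0$, on which constants may now depend. Let $\mathcal H_d^k$ be the set of functions $(e\cdot x+b)_+^k$ with $e\in S^{d-1}$ and $b\in\mathbb R$, so that $\mathcal H_d^0=\mathcal H_d$.

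Given any $n$ of these functions, we construct a test function orthogonal to all of them. No bound on the coefficients is then needed.

Let $\mathcal D$ be the space of real smooth functions supported in $B$. For $u\in\mathcal D$ put

$$u^\sharp(e,b)=\frac1{k!}\int u(x)(e\cdot x+b)_+^k\,dx.$$

Then $\partial_b^{k+1}u^\sharp$ is the Radon transform $\mathcal Ru(e,b)$, the integral of $u$ over $\{x:e\cdot x+b=0\}$.

The first lemma uses the familiar device of averaging a reproducing kernel; cf. Borwein and Erdélyi [3].

**Lemma 6.1.** *Given $n$ points $(e_j,b_j)\in S^{d-1}\times[-1,1]$ and an integer $m\geqslant1$, there is a polynomial $\omega(e,b)$ of degree at most $4m$, containing only monomials of even degree, such that*

$$0\leqslant\omega\leqslant1\ \text{ on }S^{d-1}\times[-2,2],\qquad\omega(e_j,b_j)=1,\qquad\int_{S^{d-1}\times[-1,1]}\omega\lesssim n\,m^{-d}.$$

**Proof.** Give $S^{d-1}\times(\mathbb R/2\pi\mathbb Z)$ its invariant probability measure. Let $\Pi$ be the real space spanned by products of a polynomial in $e$ and a trigonometric polynomial in $t$, each of degree at most $m$. By invariance, its reproducing kernels satisfy $\|K_y\|^2=\dim\Pi\asymp m^d$ at every point $y$.

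Let $Z$ consist of the at most $4n$ points $(e,t)$ with $(e,2\cos t)=\pm(e_j,b_j)$ for some $j$. Let $P_Z$ be the orthogonal projection onto the span of the $K_z$, $z\in Z$, and put

$$\omega(y)=\|P_ZK_y\|^2/\dim\Pi.$$

Then $0\leqslant\omega\leqslant1$, and $\omega=1$ on $Z$. The numerator is the sum of the squares of at most $4n$ orthonormal members of $\Pi$, so $\omega$ has mean at most $4n/\dim\Pi$.

Like $Z$, the function $\omega$ is invariant under $t\mapsto-t$ and $(e,t)\mapsto(-e,t+\pi)$. The first symmetry makes it a polynomial in $e$ and $b=2\cos t$. The second allows us to discard the monomials of odd degree. □

**Lemma 6.2.** *Let $\omega$ be as in Lemma 6.1. Let $u_0=\Delta^Nv$, where $v\in\mathcal D$ and $2N\geqslant4m+k+1$. Then $u_0^\sharp$ vanishes for $|b|\geqslant1$, and $\omega u_0^\sharp=u_1^\sharp$ for some $u_1\in\mathcal D$.*

**Proof.** The identities

$$\mathcal R(\partial_iv)=-e_i\partial_b\mathcal Rv,\qquad\mathcal R(\operatorname{div}(xv))=\partial_b(b\,\mathcal Rv),\qquad\mathcal R(\Delta v)=\partial_b^2\mathcal Rv,$$

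where $e_i$ denotes the $i$th coordinate of $e$, show that $Y=\mathcal R(\mathcal D)$ is invariant under $e_i\partial_b$, $b\partial_b$ and $\partial_b^2$. Put $Y_s=\partial_b^sY$. Then $Y_{s+2}\subset Y_s$. For $s\geqslant1$,

$$e_i\partial_b^s=\partial_b^{s-1}(e_i\partial_b),\qquad b\,\partial_b^s=\partial_b^{s-1}(b\partial_b-s+1),$$

so multiplication by $e_i$ or $b$ maps $Y_s$ into $Y_{s-1}$. Hence $\omega Y_s\subset Y_{s-4m}$ for $s\geqslant4m$.

Now $u_0^\sharp=\partial_b^{2N-k-1}\mathcal Rv$, since both sides vanish for $b\leqslant-1$ and have the same derivative of order $k+1$. This proves the first assertion. It also shows that, for some $v_1\in\mathcal D$,

$$\omega u_0^\sharp=\partial_b^{2N-4m-k-1}\mathcal Rv_1=(\Delta^{N-2m}v_1)^\sharp.\qquad\square$$

Our example lives on many small, thin spherical shells. Eldan and Shamir [7] used concentric shells with random signs for a lower bound as $d\to\infty$. Here $d$ is fixed, and the thickness is chosen so that a typical hyperplane is nearly tangent to a bounded number of shells.

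Fix a nonzero smooth function $\zeta$ supported in $(0,1)$, with $|\zeta'|,|\zeta''|\leqslant1$. For small $r>0$, put

$$\rho=r^d,\qquad\phi(x)=\zeta\big((|x|-r)/\rho\big).$$

Let $z_j$ run through $5r\mathbb Z^d\cap B_{1/5}$. There are $\asymp1/\rho$ such points. For $\theta\in[1,2]$ and signs $\sigma_j=\pm1$, define

$$g(x)=\sum_j\sigma_j\,\phi(x-\theta z_j). \tag{6}$$

The summands have disjoint supports in $B_{1/2}$. The norm $\|g\|_2$ does not depend on $\theta$ or on the signs, and

$$\|g\|_2^2\asymp r^{d-1},\qquad\|\phi\|_2^2\asymp\rho\|g\|_2^2,\qquad\|D^\alpha g\|_2\lesssim\rho^{-|\alpha|}\|g\|_2. \tag{7}$$

**Proposition 6.3.** *There is $c>0$ such that, for all sufficiently small $r$, the number $\theta$ and the signs can be chosen to give*

$$\|g-\operatorname{span}_n\mathcal H_d^k\|_{\mathcal L_2(B)}\geqslant\tfrac15\|g\|_2\qquad\text{whenever }n\leqslant c\rho^{-d}.$$

**Proof.** We first remove the low frequencies of $g$ so that Lemma 6.2 applies. Put $N=\lfloor\kappa/\rho\rfloor$ and $\eta=1/(10N)$, with $\kappa>0$ to be fixed. Let $\mu$ be the uniform probability measure on $B_\eta$.

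For small $r$, a ball of radius $\eta$ meets at most one shell, and the shell occupies a fraction $\lesssim\rho/\eta\lesssim\kappa$ of it. Fix $\kappa$ so that this fraction is at most $1/4$. The Cauchy–Schwarz inequality then gives $\|g*\mu\|_2^2\leqslant\frac14\|g\|_2^2$. From now on $\eta\asymp\rho$, and $r$ is so small that $N\geqslant k+d+4$.

Define $u_0$ by

$$\hat u_0=W\hat g,\qquad W=\sum_{i=0}^N\binom{2N}i\hat\mu^{2i}(1-\hat\mu^2)^{2N-i}.$$

Thus $W$ is the probability of at most $N$ successes in $2N$ independent trials with success probability $\hat\mu^2$. Markov's inequality and the estimate $1-\hat\mu(\xi)^2\leqslant\eta^2|\xi|^2$ give

$$\max\{0,\,1-2\hat\mu^2\}\leqslant W\leqslant\min\{1,(2\eta|\xi|)^{2N}\}. \tag{8}$$

In particular,

$$\|u_0\|_2\leqslant\|g\|_2,\qquad\langle g,u_0\rangle\geqslant\tfrac12\|g\|_2^2. \tag{9}$$

The measure $\delta_0-\mu*\mu$ is radial and has mass zero. By Newton's theorem it is the Laplacian of an integrable function supported in $B_{2\eta}$. Since $W$ is a polynomial of degree at most $2N$ in $\hat\mu^2$ and is divisible by $(1-\hat\mu^2)^N$, we have $u_0=\Delta^Nv$ with $v$ smooth and supported in $B_{1/2+4N\eta}\subset B$.

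Next we estimate $u_0^\sharp$, taking norms on $S^{d-1}\times\mathbb R$. Put $\nu=k+(d+1)/2$ and $A=\rho^\nu\|g\|_2$. Whenever $u^\sharp$ has compact support, the Fourier slice theorem and Plancherel's theorem give

$$\big\||\partial_b|^su^\sharp\big\|_2\asymp\big\||\xi|^{s-\nu}\hat u\big\|_2,\qquad s\geqslant0. \tag{10}$$

Using (8) for $s\leqslant\nu$ and (7) for $s>\nu$, we obtain

$$\|\partial_b^su_0^\sharp\|_2\lesssim\rho^{-s}A,\qquad s=0,1,\dots,2\nu. \tag{11}$$

We claim that $\theta$ and the signs can be chosen so that also

$$\|u_0^\sharp\|_4\lesssim A. \tag{12}$$

Since $\phi$ and $W$ are radial, $u_0^\sharp(e,b)=\sum_j\sigma_j\tau(b+\theta e\cdot z_j)$ for a real function $\tau$ with

$$|\hat\tau(t)|=|t|^{-k-1}W(te)\,|\hat\phi(te)|.$$

By (7), (8) and (10), $\|\tau\|_2^2\lesssim\rho A^2$. The decay of the Fourier transform of surface measure on a sphere gives $|\hat\phi(\xi)|\lesssim\rho\,r^{(d-1)/2}|\xi|^{-(d-1)/2}$. As $\nu>1$, it follows that

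$$\|\tau\|_\infty\lesssim\rho\,r^{(d-1)/2}\int_{\mathbb R}\min\{|t|^{-\nu},(2\eta)^\nu\}\,dt\lesssim A.$$

Take the signs and $\theta$ independent and uniformly distributed. If $e$ is also uniform on the sphere, then $\theta e\cdot z$ has density $\lesssim1/|z|$ for $z\neq0$. Indeed, the density $p$ of a coordinate of $e$ is integrable and is bounded near $0$. The density of $\theta$ times this coordinate at $y\neq0$ is $\int_{|y|/2}^{|y|}p(s)\,ds/s$, which is therefore bounded. Averaging first over the signs and then over $\theta$, we find

$$\mathbb E\|u_0^\sharp\|_4^4\lesssim\rho^{-1}\|\tau\|_\infty^2\|\tau\|_2^2+\|\tau\|_2^4\sum_{i\neq j}\frac1{|z_i-z_j|}.$$

The last sum is $\lesssim\rho^{-2}$ because $d\geqslant2$. So the right side is $\lesssim A^4$. Fix a choice for which (12) holds.

Now let $n$ members of $\mathcal H_d^k$ be given. Apply Lemma 6.1 with $m=\lfloor N/4\rfloor$ to those of their parameters that have $|b_j|\leqslant1$, and take $u_1$ from Lemma 6.2. The function $u=u_0-u_1$ is supported in $B$, and $u^\sharp=(1-\omega)u_0^\sharp$ vanishes at all $n$ parameters. Hence $u$ is orthogonal to the given functions.

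By Hölder's inequality and (12),

$$\|u_1^\sharp\|_2\lesssim(n\rho^d)^{1/4}A.$$

Bernstein's inequality for polynomials bounded on $[-2,2]$ gives $|\partial_b^s\omega|\lesssim\rho^{-s}$ for $|b|\leqslant1$. With (11), this yields $\|\partial_b^{2\nu}u_1^\sharp\|_2\lesssim\rho^{-2\nu}A$. By (10) with $s=\nu$,

$$\|u_1\|_2\lesssim\|u_1^\sharp\|_2^{1/2}\,\|\partial_b^{2\nu}u_1^\sharp\|_2^{1/2}\lesssim(n\rho^d)^{1/8}\|g\|_2.$$

If $c$ is small enough, then $\|u_1\|_2\leqslant\frac14\|g\|_2$. By (9), $\langle g,u\rangle\geqslant\frac14\|g\|_2^2$ and $\|u\|_2\leqslant\frac54\|g\|_2$. So $g$ has distance at least $\frac15\|g\|_2$ from the span of the given functions. □

**Theorem 6.4.** *For $d\geqslant2$, $k\geqslant0$ and $n\geqslant1$,*

$$\sup_{f\in\mathcal K_d}\|f-\operatorname{span}_n\mathcal H_d^k\|_{\mathcal L_2(B)}\asymp n^{-(3d+1)/(2d^2)}.$$

**Proof.** Taking divided differences in $b$ shows that each Heaviside plane wave is an $\mathcal L_2(B)$-limit of members of $\operatorname{span}_{k+1}\mathcal H_d^k$. So the upper bound follows from Theorem 5.2.

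For the lower bound we write a multiple of (6) as a difference of convex functions. Let $q$ be the function on $[0,\infty)$ that vanishes on $[2r,\infty)$ and whose derivative is $0$ on $[0,r]$, rises linearly to the value $r$ at $r+\rho$, and falls linearly to $0$ at $2r$. For $\rho\leqslant r/2$ we have $q''=r/\rho$ on $(r,r+\rho)$ and $q''\geqslant-2$ almost everywhere else.

At radius $s$, the Hessian of $q(|x|)\pm r\rho\,\phi(x)$ has eigenvalues

$$q''(s)\pm(r/\rho)\zeta''\qquad\text{and}\qquad\big(q'(s)\pm r\zeta'\big)/s,$$

with $\zeta'$ and $\zeta''$ evaluated at $(s-r)/\rho$. Both are at least $-2$. The balls of radius $2r$ about the points $\theta z_j$ are disjoint. Hence the $C^{1,1}$ functions

$$f_\pm(x)=|x|^2+\sum_jq(|x-\theta z_j|)\pm r\rho\,g(x)$$

are convex. For small $r$ they are $3$-Lipschitz on $B$, and $f_+(0)=f_-(0)$. Thus the functions $(f_\pm-f_\pm(0))/3$ belong to $\mathcal K_d$ and differ by $\frac23r\rho\,g$.

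For large $n$, choose $r$ so that $c\rho^{-d}=2n$, and take $g$ from Proposition 6.3. Then $r\asymp n^{-1/d^2}$. The difference of two members of $\operatorname{span}_n\mathcal H_d^k$ lies in $\operatorname{span}_{2n}\mathcal H_d^k$. So one of the two convex functions has distance

$$\gtrsim r\rho\|g\|_2\asymp r^{(3d+1)/2}\asymp n^{-(3d+1)/(2d^2)}$$

from $\operatorname{span}_n\mathcal H_d^k$. The remaining $n$ follow by monotonicity. □

It follows that Theorem 4.1 does not extend to higher dimensions and that Theorem 4.2 is sharp.

**Corollary 6.5.** *Let $d\geqslant3$. Then, as $\varepsilon\to0$,*

$$\sup_{f\in\mathcal K_d}\ \inf\big\{\|v\|_{\mathcal H_d,\mathcal L_2(B)}:\|f-v\|_{\mathcal L_2(B)}\leqslant\varepsilon\big\}\asymp\varepsilon^{-(d^2-2d-1)/(3d+1)}.$$

*Moreover, the functions of finite half-space variation form a meagre subset of $\mathcal K_d$ in the sup norm.*

**Proof.** Denote the left side by $\Lambda(\varepsilon)$. The upper bound is Theorem 4.2. By Theorems 2.1 and 6.4,

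$$n^{-(3d+1)/(2d^2)}\lesssim\varepsilon+\Lambda(\varepsilon)\,n^{-(d+1)/(2d)}.$$

Taking $n$ to be the integer part of a small fixed multiple of $\varepsilon^{-2d^2/(3d+1)}$ gives the lower bound.

The set $\mathcal K_d$ is compact and convex, and its subset on which $\|\cdot\|_{\mathcal H_d,\mathcal L_2(B)}\leqslant R$ is closed. Suppose this subset had an interior point $f_0$. For some $t\in(0,1)$ it would contain $(1-t)f_0+tf$ for every $f\in\mathcal K_d$. Then every $f\in\mathcal K_d$ would have variation at most $2R/t$, contradicting $\Lambda(\varepsilon)\to\infty$. □

We have not tracked the dependence of the constants on $d$. Theorem 6.4 also gives a lower bound for sup-norm approximation, but the exact order in that norm is not determined here.
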